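\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\NN}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\BW}{\mathsf{BW}}
\newcommand{\child}{\mathsf{children}}
\newcommand{\subtree}{\mathsf{subtree}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\st}{\mathsf{start}}
\newcommand{\en}{\mathsf{end}}
\newcommand{\ins}{\mathsf{insert}}
\newcommand{\clamp}{\mathsf{clamp}}
\DeclareMathOperator{\med}{med}
\newcommand{\RCO}{\textsc{Replica Counting}\xspace}
\newcommand{\MULTIPLE}{\textit{Multiple}\xspace}

\title{Replica Counting in Tree Networks with the \MULTIPLE Policy:\\
Heterogeneous Servers and Bandwidths in Linear Word-RAM Time}
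\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to place as few replicas as possible in a distribution tree when the
requests of a client may be split among several of its ancestors (the \MULTIPLE policy)
and there are no QoS constraints. Benoit, Rehn and Robert solved this problem for
identical servers and unlimited links, with an algorithm that takes quadratic time.

We solve it in deterministic linear time on the word RAM, which is optimal, and we allow
every server its own capacity and every link its own bandwidth. The key step is a rounding
result: along a path of the tree, the exact solution can be read off the solution of a
linear program while keeping only one server undecided at any time. If the input numbers
can only be added, subtracted and compared, the same method takes time $O(s\log\log s)$
on a tree with $s$ vertices.
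\end{abstract}

\section{Introduction}

This paper is about the placement of replicas in a fixed tree network. The leaves of the
tree are clients, each with a known number of requests. An internal node that receives a
replica becomes a server: it can process requests coming from its subtree, within the limit
of its capacity. In the \RCO problem, all requests must be processed with the smallest
possible number of replicas.

Benoit, Rehn and Robert~\cite{BRR06,BRR08} showed that the difficulty of this problem depends
on the access policy. If each client has to be assigned to one ancestor, freely chosen, it is
NP-complete. With their \MULTIPLE policy, a client may share its requests among several
ancestors, and their main theorem states that the problem is then polynomial, provided that
all servers have the same capacity and that there are neither bandwidth nor Quality of Service
(QoS) constraints. Their algorithm scans the whole tree once for each replica chosen in its
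second pass, so its worst-case running time is quadratic. We know of no faster algorithm in
the subsequent literature.

Our objective is to strengthen both the hypotheses and the conclusion of this theorem. Still
without QoS constraints, we allow arbitrary server capacities and arbitrary link bandwidths,
and we compute an optimal placement in deterministic \emph{linear} time on the word RAM. The
running time cannot be improved, since the input must be read. The two other features
of the framework of~\cite{BRR06}, server-dependent costs and QoS, each make the problem
NP-hard~\cite{BRR06,BRR08}.

The running time is the main contribution. It is not hard to obtain an $O(s\log s)$ algorithm
for a tree with $s$ vertices: candidate servers are kept in a priority queue, from which the
demand removes the smallest ones and the bandwidths force the largest ones. But running this
queue amounts to sorting, and its keys change along the way, because a server that cannot be
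filled counts as a smaller server. We determine the outcome of the queue without running it.
On a path, we solve a linear program in which keys never change, and we prove that its solution
separates the useful servers from the useless ones, with one exception at a time. A
decomposition into paths then handles the whole tree.

Section~\ref{sec.model} states the problem and Section~\ref{sec.examples} gives two motivating
examples. Section~\ref{sec.complexity} contains the main theorem and the priority queue
algorithm. The linear program and its rounding are the subject of Section~\ref{sec.lp}, and
Section~\ref{sec.trees} completes the proof. Extensions follow in Section~\ref{sec.ext}.
Earlier work, including the origin of the tools we use, is discussed in
Section~\ref{sec.related}, and Section~\ref{sec.conclusion} concludes.

\section{Framework}
\label{sec.model}

\subsection{Definitions and notations}

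We follow the model of~\cite{BRR06}. The vertices of a tree with root $r$ are divided into
clients $\CC$ (the leaves) and nodes $\NN$ (the internal vertices), and $s=|\CC|+|\NN|$. The set
$\subtree(v)$ contains $v$ and its descendants. The data are nonnegative integers:
\begin{itemize}
\item client $i$ issues $r_i$ requests;
\item node $j$ has capacity $\W_j$;
\item the link from a vertex $v\ne r$ to its parent has bandwidth $\BW_v$, possibly infinite.
We set $\BW_r=0$, since no request may leave the tree.
\end{itemize}
For each vertex $v$ we let
\[
D_v=\sum_{i\in\CC\cap\subtree(v)} r_i, \qquad B_v=\max(0,\,D_v-\BW_v).
\]
Thus the servers of $\subtree(v)$ can process at most $D_v$ requests, and must process at least
$B_v$. We write $\med(x,y,z)$ for the median of three numbers, and $[X]$ for $1$ if $X$ holds and
$0$ otherwise. Logarithms are in base~$2$.

\subsection{Problem instance}

A set $R\subseteq\NN$ is \emph{valid} if the requests of every client can be distributed among its
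ancestors in $R$ so that each $j\in R$ processes at most $\W_j$ requests, and at most $\BW_v$
requests cross the link above each vertex $v$. \RCO with the \MULTIPLE policy asks for a valid
set of minimum cardinality. Every replica counts for one, whatever its capacity. The case solved
in~\cite{BRR06} has all $\W_j$ equal and all links unlimited.

\subsection{Machine model}

We use the standard word RAM, with multiplication. Words have $\omega\ge\log s$ bits, and each input
number fits in a word; the numbers need not be polynomial in $s$. All the values and keys that we
handle have $O(\omega)$ bits, and words of that length can be simulated with constant slowdown. We
rely on one published data structure.

\begin{fact}[P\u{a}tra\c{s}cu and Thorup~\cite{PT14}]
\label{fact.pt}
On a word RAM with $\omega$-bit words, a set of $n\le 2^\omega$ one-word keys can be maintained
deterministically, in linear space, under insertion, deletion, rank and select, in time
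$O(1+\log n/\log\omega)$ per operation.
\end{fact}

We only use sets of $(\log s)^{O(1)}$ keys, and call the structure a \emph{small dictionary}. Its
operations take constant time. In particular, such a set can be sorted in linear time.

\section{Motivating examples}
\label{sec.examples}

In both examples the nodes form a chain $1,\dots,n$, with root $n$, and the links are unlimited.

\paragraph{Saturating the servers.}
The algorithm of~\cite{BRR06} first goes up the tree and puts a replica on every node that can be
filled completely. This is no longer correct when capacities differ. Attach a single client with $n$
requests to node~$1$, and let $\W_n=n$ and $\W_j=1$ for $j<n$. This rule leads to $n$ replicas,
although the root alone is enough.

\paragraph{Rounding up a fractional solution.}
If fractions of replicas are allowed, a request processed by $j$ costs $1/\W_j$, so large servers are
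preferred. Attach a client with one request to each node, and let $\W_j=2n-j$. The fractional optimum
processes every request at the node where it enters the chain. Rounding it up gives $n$ replicas, and
again the root alone is enough. Nevertheless, we will see that this fractional solution contains all
the information needed to find the optimum.

\section{Complexity results}
\label{sec.complexity}

\begin{theorem}
\label{th.main}
Consider \RCO with the \MULTIPLE policy, arbitrary server capacities, arbitrary link bandwidths and no
QoS constraints. A deterministic word-RAM algorithm decides in time $O(s)$ whether a valid set exists
and, if so, returns a valid set of minimum cardinality together with an assignment of the requests.
\end{theorem}

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Capacities} & \textbf{Other constraints} & \textbf{Cost of replica $j$} & \textbf{Complexity}\\
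\hline
identical & none & $1$ & $O(s^2)$~\cite{BRR06}\\
arbitrary & bandwidths & $1$ & $\Theta(s)$ (Theorem~\ref{th.main})\\
arbitrary & none & $\W_j$ & NP-hard~\cite{BRR06}\\
identical & QoS & $1$ & NP-hard~\cite{BRR08}\\
\hline
\end{tabular}
\caption{Replica placement in trees with the \MULTIPLE policy.}
\label{tab.summary}
\end{table}

Table~\ref{tab.summary} puts the theorem in context. In this section we give a simple algorithm and
prove that it is optimal. Sections~\ref{sec.lp} and~\ref{sec.trees} show how to compute its output in
linear time.

\subsection{The pool algorithm}
\label{sec.pool}

An \emph{item} $e$ is a pair made of a positive number $\size(e)$ and a name, which is a node. Items are
ordered by size, with ties broken by name; we denote this order by $\prec$. The size of a set of items is
the sum of their sizes.

A \emph{state} is a triple $(K,F,P)$. Here $K$ is a set of \emph{committed} items, $F=\size(K)$, and $P$
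is a set of optional items called the \emph{pool}. The \emph{total} of the state is $F+\size(P)$. We lay
out the pool on the real line as consecutive intervals, in decreasing order, beginning at $F$:
\[
\st(e)=F+\size(\{e'\in P: e'\succ e\}),\qquad \en(e)=\st(e)+\size(e).
\]
There are two operations on states.
\begin{description}
\item[$\ins(e)$] adds $e$ to the pool.
\item[$\clamp(B,D)$] is \emph{legal} if $B\le D$, $F\le D$, and the total is at least $B$. It has two phases.
\begin{itemize}
\item \emph{Trim.} Delete the pool items with $\st(e)\ge D$. If an item has $\st(e)<D<\en(e)$, reduce its
size so that it ends at $D$.
\item \emph{Commit.} Move the pool items with $\st(e)<B$ to $K$, and update $F$.
\end{itemize}
\end{description}
A shortened item keeps its name, and is compared according to its new size from then on. It is the last item
of the pool and remains so. Hence a clamp does not change the start of any item that stays in the pool.
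After a legal clamp,
\begin{equation}
\label{eq.after}
B\le F\le F+\size(P)\le D .
\end{equation}

The \emph{pool algorithm} computes a state $(K_v,F_v,P_v)$ for each vertex $v$, from the leaves to the root.
\begin{enumerate}
\item The state of a client is the empty state $(\emptyset,0,\emptyset)$.
\item For a node $j$, take the union of the committed sets and the union of the pools of its children. Insert
the item $(\W_j,j)$ if $\W_j>0$. Then apply $\clamp(B_j,D_j)$.
\item Return the names of the items of $K_r$.
\end{enumerate}

\subsection{Example}

Let the root $r$ have capacity $5$ and two children $a$ and $b$. Node $a$ has capacity $8$ and one client with
$6$ requests. Node $b$ has capacity $2$ and a single child $c$, which has capacity $4$ and one client with $7$
requests. The only limited link is the one above $b$, with $\BW_b=4$.

At $a$, the item $(8,a)$ is shortened to $(6,a)$. At $b$, the pool is $\{(4,c),(2,b)\}$, and $\clamp(3,7)$
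commits $c$. At the root we have $F=4$, and the items $(6,a)$, $(5,r)$, $(2,b)$ occupy $[4,10]$, $[10,15]$ and
$[15,17]$. The operation $\clamp(13,13)$ deletes $b$, shortens $r$, and commits $a$ and $r$. The result is
$\{a,c,r\}$.

\subsection{Proof of optimality}

For $R\subseteq\NN$, let $\sigma_i(R)=0$ for a client $i$, and for a node $j$ let
\[
\sigma_j(R)=\min\Big(D_j,\ \W_j\,[j\in R]+\sum_{u\in\child(j)}\sigma_u(R)\Big).
\]

\begin{lemma}
\label{lem.valid}
$R$ is valid if and only if $\sigma_v(R)\ge B_v$ for every vertex $v$. In that case an assignment of the
requests can be computed in time $O(s)$.
\end{lemma}

\begin{proof}
Given an assignment, let $p_v$ be the number of requests processed in $\subtree(v)$. By induction
$p_v\le\sigma_v(R)$. Exactly $D_v-p_v$ requests leave $\subtree(v)$, so $p_v\ge B_v$.

Conversely, go up the tree and let each server process as many of the pending requests of its subtree as it can.
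This gives $p_v=\sigma_v(R)$ for all $v$, so all constraints hold if $\sigma_v(R)\ge B_v$. Keep the clients with
pending requests in linked lists, concatenated at each node. Each elementary assignment exhausts a client or fills
a server, so there are at most $s$ of them.
\end{proof}

The instance is feasible if and only if $\NN$ is valid, which we can test in time $O(s)$. From now on we assume
feasibility. Call $R\subseteq\NN\cap\subtree(v)$ \emph{$v$-admissible} if $\sigma_u(R)\ge B_u$ for all
$u\in\subtree(v)$. Let $P[k]$ be the set of the $k$ largest items of $P$, or all of $P$ if $k>|P|$. Where a set
of nodes is expected, items stand for their names.

\begin{proposition}
\label{prop.pool}
All clamps of the pool algorithm are legal, and for every vertex $v$:
\begin{enumerate}
\item[(i)] every $v$-admissible set $R$ satisfies $|R|\ge|K_v|$ and
$\sigma_v(R)\le F_v+\size(P_v[\,|R|-|K_v|\,])$;
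\item[(ii)] for every $k\ge0$, the set $R=K_v\cup P_v[k]$ is $v$-admissible and
$\sigma_v(R)=F_v+\size(P_v[k])$.
\end{enumerate}
In particular, $K_r$ is a valid set of minimum cardinality.
\end{proposition}

\begin{proof}
We use induction on the tree. For a client, feasibility gives $B_v=0$, and both claims hold. Let $v$ be a node,
let $(K,F,P)$ be its state just before the clamp, and put $G(k)=F+\size(P[k])$.

Let $R$ be $v$-admissible, and apply (i) to its part in the subtree of each child. We get $k:=|R|-|K|\ge0$, and
$\W_v[v\in R]+\sum_{u\in\child(v)}\sigma_u(R)$ is at most $F$ plus the size of some set of at most $k$ items of
$P$. Therefore
\begin{equation}
\label{eq.G}
B_v\le\sigma_v(R)\le\min(D_v,G(k)).
\end{equation}
By feasibility a $v$-admissible set exists, so the total is at least $B_v$. Moreover $B_v\le D_v$ and
$F=\sum_u F_u\le\sum_u D_u=D_v$. The clamp is thus legal.

After the trim, $F$ plus the size of the $k$ largest items equals $\min(D_v,G(k))$, for every $k$. The commit phase
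takes the $k_0$ largest items, where $k_0$ is the least integer with $\min(D_v,G(k_0))\ge B_v$. Hence
$|K_v|=|K|+k_0$ and
\[
F_v+\size(P_v[k'])=\min(D_v,G(k_0+k'))\qquad\text{for all }k'\ge0 .
\]
In~\eqref{eq.G} we must have $k\ge k_0$, and (i) follows.

For (ii) we may assume $k\le|P_v|$. As a set of names, $R=K_v\cup P_v[k]$ equals $K\cup P[k_0+k]$. Its part in the
subtree of a child $u$ has the form $K_u\cup P_u[k_u]$. By induction these parts are admissible, and
$\sigma_v(R)=\min(D_v,G(k_0+k))\ge B_v$. This proves (ii). The last statement follows from Lemma~\ref{lem.valid},
by (i) and by (ii) with $k=0$.
\end{proof}

With mergeable heaps the pool algorithm runs in time $O(s\log s)$: each item is deleted or committed at most once,
and each clamp shortens at most one item.

\section{Linear programming formulation on a path}
\label{sec.lp}

Along a path of the tree, the pool algorithm performs a sequence of insertions and clamps. In this section we forget
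the tree. A \emph{legal sequence} is a list $o_1,\dots,o_n$ of operations, applied to the empty state, in which the
inserted items have distinct names and every clamp is legal. Lower bounds $B$ may be negative. \emph{Time $t$} is the
moment just after $o_t$.

The sequence is given in nonempty \emph{blocks} of at most $b$ consecutive operations, where $b=(\log s)^{O(1)}$.
There are two kinds of blocks.
\begin{itemize}
\item An \emph{explicit block} is a plain list of operations.
\item A \emph{run} contains only insertions. Its items are consecutive entries of an array that is sorted in decreasing
order and comes with its prefix sums, except that the last item of the run may have a smaller size than the array
records. A run is described by a pointer, two indices and the size of its last item.
\end{itemize}

\begin{proposition}
\label{prop.path}
Consider a legal sequence with $n$ operations and $q$ blocks, in which $n_0$ operations belong to explicit blocks. Its
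final state $(K,F,P)$ can be computed in time $O(n_0+q\log^3(n+1)+|K|)$. The pool $P$ is returned as a list of items
coming from the explicit blocks, together with one run, possibly empty, for each run of the input.
\end{proposition}

We define a linear program (Section~\ref{sec.guide}), show how to round its solution (Section~\ref{sec.round}), and
solve it (Section~\ref{sec.solve}).

\subsection{The linear program}
\label{sec.guide}

Here and in Section~\ref{sec.solve}, items always have the size with which they were inserted. A \emph{trajectory} is a
sequence of reals $y_0=0,y_1,\dots,y_n$ such that
\[
\begin{cases}
0\le y_t-y_{t-1}\le\size(e) & \text{if } o_t=\ins(e),\\
y_t=y_{t-1}\ \text{ and }\ B\le y_t\le D & \text{if } o_t=\clamp(B,D).
\end{cases}
\]
In the first case, $x_e=y_t-y_{t-1}$ is the \emph{load} of $e$. Suppose that some trajectory has $y_n=Y$. The
\emph{guide} for $Y$ is the trajectory with $y_n=Y$ whose vector of loads, listed from the largest item to the smallest,
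is lexicographically maximum. It exists by compactness.

We need two guides. Let $Y^+$ be the final total, and let $Y^-$ be the maximum of $0$ and all the lower bounds $B$. Both
are computed in time $O(n_0+q)$, because an insertion adds its size to the total and a clamp caps the total at $D$.
By~\eqref{eq.after}, and since $F$ never decreases, the final state satisfies
\begin{equation}
\label{eq.Y}
Y^-\le F\le Y^+ .
\end{equation}
Give each item a load equal to its size in the final state, or $0$ if it gets deleted. At a clamp, the loads of the items
inserted so far add up to a value between the current $F$ and the current total. By~\eqref{eq.after} we obtain a trajectory,
which ends at $Y^+$. Replacing $y_t$ by $\min(y_t,Y^-)$ gives a trajectory ending at $Y^-$. So both guides exist.

Fix a guide $y$. A \emph{threshold} $\lambda$ is an item or $\pm\infty$. Define nondecreasing maps
\[
\begin{array}{lll}
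\varphi_t^\lambda(z)=z+\size(e)[e\succ\lambda], & \psi_t^\lambda(z)=z-\size(e)[e\succ\lambda] & \text{if } o_t=\ins(e),\\[2pt]
\varphi_t^\lambda(z)=\med(B,z,D), & \psi_t^\lambda(z)=\med(B,z,D) & \text{if } o_t=\clamp(B,D).
\end{array}
\]
For $0\le a\le t\le c\le n$, let
\[
f_{a,t}(\lambda)=\varphi^\lambda_t\circ\dots\circ\varphi^\lambda_{a+1}(y_a),\qquad
h_{t,c}(\lambda)=\psi^\lambda_{t+1}\circ\dots\circ\psi^\lambda_{c}(y_c).
\]
These are the positions reached at time $t$, going forwards from $y_a$ or backwards from $y_c$, when exactly the items above
$\lambda$ are used. The function $f_{a,t}$ is nonincreasing in $\lambda$, and $h_{t,c}$ is nondecreasing. We say that
$o_t=\clamp(B,D)$ has \emph{room below} if $y_t>B$, and \emph{room above} if $y_t<D$.

\begin{lemma}
\label{lem.witness}
Let $a\le t\le c$, and let $\lambda$ be a threshold.
\begin{enumerate}
\item[(1)] If $y_t>f_{a,t}(\lambda)$, an item $e\preceq\lambda$ with $x_e>0$ is inserted at some time $u\in(a,t]$, and all
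clamps in $(u,t]$ have room below.
\item[(2)] If $y_t<f_{a,t}(\lambda)$, an item $e\succ\lambda$ with $x_e<\size(e)$ is inserted at some time $u\in(a,t]$, and all
clamps in $(u,t]$ have room above.
\item[(3)] If $y_t>h_{t,c}(\lambda)$, an item $e\succ\lambda$ with $x_e<\size(e)$ is inserted at some time $u\in(t,c]$, and all
clamps in $(t,u)$ have room below.
\item[(4)] If $y_t<h_{t,c}(\lambda)$, an item $e\preceq\lambda$ with $x_e>0$ is inserted at some time $u\in(t,c]$, and all
clamps in $(t,u)$ have room above.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B\le y\le D$. If $y>\med(B,z,D)$, then $y>B$ and $y>z$. If $y<\med(B,z,D)$, then $y<D$ and $y<z$.

For (1) and (2), follow the difference $y_u-f_{a,u}(\lambda)$ as $u$ decreases from $t$ to $a$, where it is zero. Stop at the first
operation across which it loses its initial strict sign. By the observation above, a clamp preserves the sign, and each clamp crossed
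has the required room. So we stop at the insertion of an item $e$. Crossing it backwards changes the difference by
$\size(e)[e\succ\lambda]-x_e$. In case (1) this change is negative, so $e\preceq\lambda$ and $x_e>0$. In case (2) it is positive, so
$e\succ\lambda$ and $x_e<\size(e)$.

For (3) and (4), follow $y_u-h_{u,c}(\lambda)$ in the same way as $u$ increases from $t$ to $c$. An insertion now changes the
difference by $x_e-\size(e)[e\succ\lambda]$.
\end{proof}

\begin{lemma}
\label{lem.guide}
\begin{enumerate}
\item[(a)] Let $o_t=\ins(e)$, let $a<t$ and $m=f_{a,t-1}(e)$. If $y_{t-1}>m$ then $x_e=\size(e)$, and if $y_{t-1}<m$ then $x_e=0$.
Consequently $y_{t-1}=\med(y_t-\size(e),\,m,\,y_t)$.
\item[(b)] For $a\le t\le c$ we have $y_t=\max_\lambda\min(f_{a,t}(\lambda),h_{t,c}(\lambda))$, where $\lambda$ ranges over $-\infty$
and the items inserted in $(a,c]$.
\end{enumerate}
\end{lemma}

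\begin{proof}
Moving a small amount of load from one item to another changes $y$ only between their two insertions. It lowers $y$ there if the load
moves to the later item, and raises $y$ otherwise. By definition of the guide, moving load to a larger item never gives a trajectory.

(a) If $y_{t-1}>m$ and $x_e<\size(e)$, then Lemma~\ref{lem.witness}(1) provides an earlier and smaller item whose load can be moved to
$e$. If $y_{t-1}<m$ and $x_e>0$, then (2) provides an earlier and larger item to which load can be moved from $e$. Both are impossible.
The median formula follows by checking the three cases $y_{t-1}>m$, $y_{t-1}<m$ and $y_{t-1}=m$.

(b) Write $f=f_{a,t}$ and $h=h_{t,c}$. If $y_t$ exceeded both $f(\lambda)$ and $h(\lambda)$, we could move load from the item given by (1)
to the larger item given by (3). If it were below both, we could move load from the item given by (4) to the larger item given by (2).
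Hence, for every $\lambda$,
\begin{equation}
\label{eq.between}
\min(f(\lambda),h(\lambda))\le y_t\le\max(f(\lambda),h(\lambda)).
\end{equation}
It remains to find $\lambda$ with $f(\lambda)\ge y_t$ and $h(\lambda)\ge y_t$. Let $-\infty=\lambda_0\prec\dots\prec\lambda_p$ be the
candidates. By (3), $h(\lambda_p)\ge y_t$. Let $j$ be the least index with $h(\lambda_j)\ge y_t$. If $j=0$, then $f(\lambda_0)\ge y_t$ by
(1). Otherwise $h(\lambda_{j-1})<y_t$, so $f(\lambda_{j-1})\ge y_t$ by~\eqref{eq.between}. Since $h(\lambda_{j-1})\ne h(\lambda_j)$, the item
$\lambda_j$ is inserted after time $t$. Thus $f(\lambda_j)=f(\lambda_{j-1})\ge y_t$.
\end{proof}

\subsection{Rounding with one undecided item}
\label{sec.round}

We now compare the linear program with the true states, in which items are shortened and are committed as a whole. Fix an item $\lambda$, to be
used as a threshold. At time $t$, and with the current sizes, let
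\begin{itemize}
\item $M_t$ be $F$ plus the size of the pool items $\succ\lambda$;
\item $\nu_t$ be the size of the largest pool item $\preceq\lambda$, or $0$ if there is none;
\item $m_t=f_{0,t}(\lambda)$.
\end{itemize}
The next lemma says that the discrepancy between $M_t$ and $m_t$ does not accumulate over time.

\begin{lemma}
\label{lem.close}
For all $t$, we have $M_t-\size(\lambda)<m_t\le M_t+\nu_t$.
\end{lemma}

\begin{proof}
At time $0$ all three quantities are zero. Inserting $e\succ\lambda$ adds $\size(e)$ to both $M$ and $m$, and leaves $\nu$ unchanged. Inserting
$e\preceq\lambda$ can only increase $\nu$, and changes nothing else. For $\clamp(B,D)$ we treat the two phases separately, using
$\med(B,m,D)=\max(B,\min(m,D))$. Primes denote values after the phase.

\emph{Trim: $m'=\min(m,D)$.} We have $M'\le\min(M,D)$, which gives the left inequality. If $M+\nu\le D$, the items $\succ\lambda$ and the next
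item are untouched. Then $M'+\nu'=M+\nu\ge m'$. If $M+\nu>D$, the new total is $D$, and the only pool item that can be $\preceq\lambda$ after the
trim is the last one. Then $M'+\nu'=D\ge m'$.

\emph{Commit: $m'=\max(m,B)$.} If $M\ge B$, only items $\succ\lambda$ are committed. So $M$ and $\nu$ are unchanged, and $m\le m'\le M+\nu$.
Suppose $M<B$. Since the total is at least $B$, there is an item $\preceq\lambda$ that starts at $M$. It is committed, along with all items before it.
Hence $M'=F'\ge\max(B,M+\nu)\ge m'$. The last committed item is $\preceq\lambda$ and starts before $B$, so
$M'<B+\size(\lambda)\le m'+\size(\lambda)$.
\end{proof}

At time $t$, call a pool item \emph{left} if $\en(e)<y_t$, and \emph{right} if $\st(e)\ge y_t$. At most one pool item is neither left nor right; we call
it the \emph{pivot}. An item is \emph{accepted} if it is committed or left, and \emph{rejected} if it is deleted or right. So every item inserted so far
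is accepted, rejected, or the pivot.

\begin{lemma}
\label{lem.final}
An accepted item remains accepted and keeps its size. A rejected item remains rejected.
\end{lemma}

\begin{proof}
Committed and deleted items never change, so we consider pool items. Let $o_t=\clamp(B,D)$; then $B\le y_{t-1}=y_t\le D$. A left item ends before $D$, so
it is not trimmed; it stays left or is committed. A right item starts at or after $B$, so it is not committed; it stays right or is deleted.

Let $o_t=\ins(e)$. Take $M,\nu,m$ as in Lemma~\ref{lem.close}, for $\lambda=e$ and time $t-1$. The insertion shifts the items smaller than $e$ by $\size(e)$
and does not move the larger ones. Meanwhile the guide advances by $x_e\in[0,\size(e)]$. So left items larger than $e$ stay left, and right items smaller than
$e$ stay right. Two cases remain, in which positions refer to time $t-1$.
\begin{itemize}
\item Some item $g\prec e$ is left. Then $y_{t-1}>\en(g)\ge M+\nu\ge m$. By Lemma~\ref{lem.guide}(a), $x_e=\size(e)$. The guide moves as far as $g$ does, and
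$g$ stays left.
\item Some item $g\succ e$ is right. Then $y_{t-1}\le\st(g)\le M-\size(g)\le M-\size(e)<m$. By Lemma~\ref{lem.guide}(a), $x_e=0$. Neither $g$ nor the guide moves,
and $g$ stays right. \qedhere
\end{itemize}
\end{proof}

We can therefore classify the items without maintaining the pool. The \emph{rounding pass} stores only the pivot, if there is one, and the size $A$ of the set of
accepted items. Initially $A=0$ and there is no pivot.
\begin{description}
\item[For $\clamp(B,D)$.] If there is a pivot $g$, reduce its size to $\min(\size(g),D-A)$. If moreover $A<B$, accept $g$ and add its size to $A$; there is then no
pivot.
\item[For an insertion, or a whole run, ending at time $t$.] Let $X$ consist of the new items and the pivot, if any. Lay out $X$ in decreasing order beginning at $A$.
Accept the items that end strictly before $y_t$, and reject those that start at or after $y_t$. The remaining item, if any, is the new pivot. Update $A$.
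\end{description}

\begin{lemma}
\label{lem.round}
The rounding pass finds the true classification of the items, and the true sizes of those that are not rejected. Given the guide at the block boundaries and inside the
explicit blocks, it takes time $O(n_0+q\log(n+1))$. In each run, the items that are not rejected at time $n$ form a prefix, in which only the last item can have been
shortened.
\end{lemma}

\begin{proof}
In the true layout, the left items come first, then the pivot, which starts at $A$, and then the right items. At a clamp the pivot has $\st(g)=A<y_t\le D$. So it is not
deleted, and its end becomes $\min(\en(g),D)\ge y_t$. It is committed if $A<B$, and remains the pivot otherwise. This is the first rule.

For the second rule, Lemma~\ref{lem.final} shows that the items outside $X$ keep their status. In decreasing order, $X$ consists of a set $X'$ of left items, the pivot if there
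is one, and a set $X''$ of right items. Let $A'=A+\size(X')$. If $X'\ne\emptyset$, then $A'$ is the true end of the last left item, so $A'<y_t$ and the rule accepts $X'$. The
pivot starts at $A'$ in both layouts. If $X''\ne\emptyset$, then in the layout of the rule $X''$ begins at the true start of the first right item of the pool. This is at least
$y_t$, so the rule rejects $X''$.

For a run, we apply the rule by binary search on the prefix sums, after locating the old pivot among its items, and we record the outcome as an index. A prefix of the run is
accepted, the next item may become the pivot, and the others are rejected. Only this pivot can change status later, and accepted items keep their size.
\end{proof}

\subsection{Solving the linear program}
\label{sec.solve}

\begin{lemma}
\label{lem.solve}
For $Y\in\{Y^-,Y^+\}$, the values of the guide at all block boundaries and inside all explicit blocks can be computed in time $O(n_0+q\log^3(n+1))$.
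\end{lemma}

\begin{proof}
We first describe a subroutine, and then proceed in three steps.

\emph{Sweeping a block.} Given an explicit block and a number $z_0$, we apply the maps $\varphi^\lambda_t$ of the block to $z_0$, for all $\lambda$ at once. The current result is
stored in the form
\[
\lambda\ \longmapsto\ z+\sum_{e\succ\lambda}d_e .
\]
The items with $d_e>0$ are kept in a small dictionary, and we also maintain $\sum_e d_e$. The keys never change. Initially $z=z_0$ and the dictionary is empty. For $\ins(e)$ we
set $d_e=\size(e)$. For $\clamp(B,D)$ we do the following.
\begin{itemize}
\item Decrease the $d_e$, smallest item first, until $z+\sum_e d_e\le D$ or the dictionary is empty. Then set $z:=\min(z,D)$. This replaces the function by its minimum with $D$.
\item Transfer amounts from the $d_e$ to $z$, largest item first, until $z\ge B$ or the dictionary is empty. Then set $z:=\max(z,B)$. This replaces the function by its maximum
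with $B$.
\end{itemize}
In both loops we take only as much as is needed, so every item touched except the last leaves the dictionary. A sweep thus takes time linear in the length of the block.

\emph{Step 1: tabulating the blocks.} Let $\Phi^\lambda$ be the composition of the maps $\varphi_t^\lambda$ over a block, and let $\tau(\lambda)$ be the size of the items
$\succ\lambda$ of the block. For a run, $\Phi^\lambda(z)=z+\tau(\lambda)$. For an explicit block, induction on its length gives
$\Phi^\lambda(z)=\med(\alpha,z+\tau(\lambda),\beta)$, with $-\infty\le\alpha\le\beta\le+\infty$ depending on $\lambda$ but not on $z$. Consequently, whenever $|z|\le Z$,
\[
\Phi^\lambda(z)=\med\big(\Phi^\lambda(-Z),\ z+\tau(\lambda),\ \Phi^\lambda(Z)\big).
\]
Take for $Z$ twice the size of all inserted items, plus the largest absolute value of a clamp bound. Then all values $f_{a,t}(\lambda)$ and $h_{t,c}(\lambda)$ lie in $[-Z,Z]$. We sort
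the items of the block and sweep it from $-Z$ and from $Z$. This tabulates $\Phi^\lambda(-Z)$, $\tau(\lambda)$ and $\Phi^\lambda(Z)$ for every position of $\lambda$ among these items.

The maps $\psi$ are handled in the same way. Indeed, after the change of variable $z\mapsto-z$, they are the maps $\varphi$ of the reversed block, with each $\clamp(B,D)$ replaced by
$\clamp(-D,-B)$. Step~1 takes time $O(n_0+q)$. Afterwards, crossing any block in either direction with a given threshold costs one binary search.

\emph{Step 2: the block boundaries.} We know $y_0=0$ and $y_n=Y$. Suppose that $y_a$ and $y_c$ are known at two boundaries with $k\ge2$ blocks between them, and let $t$ be a middle
boundary. We compute $y_t$ by Lemma~\ref{lem.guide}(b). Evaluating $f_{a,t}(\lambda)$ and $h_{t,c}(\lambda)$ takes time $O(k\log(n+1))$. If $f_{a,t}(\lambda)\ge h_{t,c}(\lambda)$, then by
monotonicity no threshold $\preceq\lambda$ gives a larger minimum. Otherwise no threshold $\succeq\lambda$ does. We discard the corresponding candidates and remember the best value seen.

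The candidate $-\infty$ is evaluated separately. In each block the remaining candidates form an interval of the sorted items. Take the median of each nonempty interval, weighted by the
length of the interval. Sort these medians, and let $\lambda$ be their weighted median. At least a quarter of the remaining candidates are $\preceq\lambda$, and at least a quarter are
$\succeq\lambda$. So $O(\log(n+1))$ rounds suffice, and $y_t$ is found in time $O(k\log^2(n+1))$. Recursing on both halves gives all the boundaries in time $O(q\log^3(n+1))$.

\emph{Step 3: inside an explicit block.} Let the block be $o_{a+1},\dots,o_c$. Sweep it from $z_0=y_a$, and finish with an extra $\clamp(y_c,y_c)$. We claim that $x_e$ is the total amount
transferred from $d_e$ to $z$.

The function stored at time $t$ is $f_{a,t}$. Lemma~\ref{lem.witness}(1) and (2), with $\lambda=-\infty$ and $\lambda=+\infty$, give $z\le y_t\le z+\sum_e d_e$. Since $B\le y_t\le D$ at every
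clamp, the assignments $z:=\min(z,D)$ and $z:=\max(z,B)$ have no effect in this sweep.

View the segment from $y_a$ to $z+\sum_e d_e$ as made of pieces of items: first the pieces already transferred, which fill $[y_a,z]$, and then the amounts $d_e$ in decreasing order of $e$. A
clamp moves no piece: it only cuts off the part beyond $D$ and advances $z$. An insertion $o_t=\ins(e)$ splices in a piece of length $\size(e)$ at position $m=f_{a,t-1}(e)$.

Mark the pieces that are transferred by the end of the sweep. At time $c$ they occupy $[y_a,y_c]$. Suppose that the marked pieces present at time $t$ occupy $[y_a,y_t]$. If $o_t$ is a clamp, they
occupy the same interval at time $t-1$. If $o_t=\ins(e)$, removing the piece of $e$ leaves the interval from $y_a$ to $\med(y_t-\size(e),m,y_t)$. By Lemma~\ref{lem.guide}(a), the interval at time
$t-1$ is $[y_a,y_{t-1}]$ in both cases. So the marked length of $e$ is $y_t-y_{t-1}=x_e$, as claimed. Summing the loads gives the guide inside the block. Step~3 takes time $O(n_0)$ overall.
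\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.path}]
Compute the two guides by Lemma~\ref{lem.solve}, and perform a rounding pass for each.

With the guide for $Y^+$, no pool item is right at time $n$, because every pool item starts strictly before the total. So the items that are not rejected are exactly those of $K\cup P$, and the pass
gives their final sizes. With the guide for $Y^-$, every pool item is right at time $n$, by~\eqref{eq.Y}. So the items that are not rejected are exactly those of $K$, and $A=F$.

The pool $P$ is the difference of these two sets. By Lemma~\ref{lem.round}, its part in each run is the difference of two prefixes, and only its last item can have been shortened. This part is again a
run, and we obtain its description in constant time. Listing $K$ takes time $O(n_0+q+|K|)$.
\end{proof}

\section{From paths to trees}
\label{sec.trees}

An item may belong to the pools of many successive paths, so we cannot afford to read it once per path. This is the purpose of runs: an item is handled individually on its first path, and afterwards it
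travels inside a run. We call a state \emph{explicit} if $K$ and $P$ are given as linked lists of items.

\subsection{Large subtrees}

\begin{lemma}
\label{lem.large}
Let $2\le N\le s$ and $b=\lceil\log N\rceil^4$. Call a vertex big if its subtree has more than $b$ vertices, and small otherwise. Let $v$ be a big vertex whose subtree has $n'\le N$ vertices. Given the explicit
states of the small children of the big vertices of $\subtree(v)$, the explicit state of $v$ can be computed in time $O(n')$.
\end{lemma}

\begin{proof}
The big vertices of $\subtree(v)$ form a tree with at most $n'/b$ leaves, since these leaves have disjoint subtrees. Join each big vertex that has a big child to one child with the largest subtree. This
partitions the big vertices into at most $n'/b$ paths. The subtree size at least doubles when we go up from one path to another, so the way from any vertex to $v$ meets at most $1+\log N$ paths. We process the
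paths from the bottom up, and store the pool of the top vertex of each path as a list of runs.

Consider a path $v_1,\dots,v_p$, listed upwards. The \emph{side children} of $v_i$ are its children outside the path; their states are known. Let $H_i$ be the sum of $F_u$ over the side children $u$ of
$v_1,\dots,v_i$. Form the following sequence, for $i=1,\dots,p$:
\begin{enumerate}
\item insert the pool items of the side children of $v_i$;
\item insert $(\W_{v_i},v_i)$ if $\W_{v_i}>0$;
\item apply $\clamp(B_{v_i}-H_i,\ D_{v_i}-H_i)$.
\end{enumerate}
Subtracting the same number from $F$, $B$ and $D$ changes neither the legality of a clamp nor its effect on the items. By induction on $i$, the sequence is therefore legal, and after the $i$-th clamp its pool is
$P_{v_i}$ and its committed size is $F_{v_i}-H_i$. Its committed items, together with those of the side children, form $K_{v_p}$; these lists are concatenated in constant time each.

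The pools of the big side children are given as runs. Let $\rho$ be the number of these runs, and $n_0$ the number of other operations. We cut the latter into at most $\rho+1+n_0/b$ explicit blocks, and apply
Proposition~\ref{prop.path} with $q\le2\rho+1+n_0/b$. Each old run gives at most one nonempty run of $P_{v_p}$. We divide the other items of $P_{v_p}$ into at most $1+n_0/b$ groups of at most $b$ items. Sorting each
group with a small dictionary and computing its prefix sums turns the groups into new runs, in time $O(n_0)$.

We now sum over all paths. Each big vertex gives one clamp, and each name is inserted in an explicit block at most once, so $\sum n_0\le2n'$. Hence at most $3n'/b$ new runs are created. Each of them, with its successive
remainders, takes part in at most $1+\log N$ sequences. Thus $\sum q=O((n'/b)\log N)$. Every sequence has at most $2N$ operations, and every name is committed at most once. The total time is
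\[
O\Big(n'+\frac{n'}{b}\log^4N\Big)=O(n').
\]
Finally we write out the runs of $P_v$ as a list, in time $O(n')$.
\end{proof}

\subsection{Tiny subtrees}

Let $b_1=\lceil\log s\rceil^4$ and $b_2=\lceil\log b_1\rceil^4=O((\log\log s)^4)$. Instances of bounded size are solved directly, so we assume that $s$ is large enough to have $2\le b_2<b_1<s$.

\begin{lemma}
\label{lem.tiny}
After a preprocessing in time $O(s)$, the explicit state of any vertex whose subtree has $n'\le b_2$ vertices can be computed in time $O(n')$.
\end{lemma}

\begin{proof}
Number the vertices of the subtree from $1$ to $n'$, and run the pool algorithm. Store the items of all current pools in one small dictionary. Maintain also a string whose $i$-th letter is the number of the vertex whose
pool holds the item of rank $i$. This string has $O(b_2\log b_2)=o(\log s)$ bits. So in time $O(s)$ we can tabulate the following operations, for all strings and all arguments:
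\begin{itemize}
\item insert or delete a letter at a given position;
\item replace all occurrences of one letter by another;
\item find the first or the last occurrence of a letter.
\end{itemize}
Together with rank and select, these tables let us merge two pools, insert an item, and extract the smallest or largest item of a pool, all in constant time. We keep $F$ and the total of each state. A clamp then takes
constant time, plus constant time per deleted or committed item; shortening is an extraction followed by an insertion. Each item is deleted or committed at most once.
\end{proof}

\subsection{Proof of Theorem~\ref{th.main}}

Compute all subtree sizes and all $D_v$ and $B_v$, and test feasibility by Lemma~\ref{lem.valid}. If the instance is feasible, make three passes.
\begin{description}
\item[Pass 1.] By Lemma~\ref{lem.tiny}, compute the state of the root of every maximal subtree with at most $b_2$ vertices.
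\item[Pass 2.] By Lemma~\ref{lem.large} with $N=b_1$, compute the state of the root of every maximal subtree with at most $b_1$ vertices, unless Pass~1 has already done so.
\item[Pass 3.] By Lemma~\ref{lem.large} with $N=s$, compute the state of $r$.
\end{description}
Each pass provides the states required by the next one. Each works on disjoint subtrees, and so takes time $O(s)$. By Proposition~\ref{prop.pool}, $K_r$ is a valid set of minimum cardinality, and Lemma~\ref{lem.valid}
gives an assignment in time $O(s)$. \qed

\section{Extensions}
\label{sec.ext}

We keep the setting of Theorem~\ref{th.main}: the \MULTIPLE policy, arbitrary capacities and bandwidths, and no QoS constraints.

\subsection{With a budget of replicas}

Suppose that requests may leave through the root, towards an origin server outside the tree.

\begin{corollary}
Given $k$, one can find in time $O(s)$ on the word RAM a placement of at most $k$ replicas that respects all capacities and bandwidths and sends as few requests as possible to the origin server, or report that no placement
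of at most $k$ replicas respects them.
\end{corollary}

\begin{proof}
Set $\BW_r=\infty$; our proofs hold for any value of $\BW_r$. Test feasibility and compute the state of the root. By Proposition~\ref{prop.pool}, there is no solution if $k<|K_r|$, and otherwise $K_r\cup P_r[k-|K_r|]$
maximizes $\sigma_r$. This set is found by linear-time selection~\cite{BFPRT73}.
\end{proof}

\subsection{With existing replicas}

\begin{corollary}
Given $E\subseteq\NN$ in a feasible instance, a smallest valid set containing $E$ can be found in time $O(s)$ on the word RAM.
\end{corollary}

\begin{proof}
Let $Q=1+\sum_i r_i$. For each $j\in E$, attach to $j$ a new client with $Q$ requests and an unlimited link, add $Q$ to $\W_j$, and replace $\BW_j$ by $\min(\BW_j,Q-1)$. Every valid set of the new instance contains $E$.
For a set containing $E$, the bottom-up assignment of Lemma~\ref{lem.valid} sends the same traffic out of each original vertex in both instances, and this traffic is at most $Q-1$. So such a set is valid in one instance if
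and only if it is valid in the other.
\end{proof}

\subsection{With real-valued data}

\begin{corollary}
Suppose that the data are nonnegative reals that can only be added, subtracted and compared, at unit cost, and that requests can be split arbitrarily. Then the problem is solved deterministically in time $O(s\log\log s)$.
\end{corollary}

\begin{proof}
The correctness proofs do not use integrality. Outside the small dictionaries, the algorithm only adds, subtracts and compares the data. Replace these dictionaries by balanced search trees with subtree counts. They hold
$(\log s)^{O(1)}$ keys, so each operation takes time $O(\log\log s)$.
\end{proof}

\section{Related work}
\label{sec.related}

The closest work is that of Benoit, Rehn and Robert~\cite{BRR06}, with its journal version~\cite{BRR08}. The model and the \MULTIPLE policy on trees are theirs, and the size of an item in our pool plays the role of their
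\emph{useful flow}. Their NP-completeness proof for heterogeneous servers charges each replica its capacity, so it does not conflict with Theorem~\ref{th.main}. When replicas are merely counted, polynomiality alone also
follows from a routine quadratic dynamic program over the number of replicas in each subtree. Proposition~\ref{prop.pool} says that the tables of this program are concave, and merging pools is the classical way to convolve
concave sequences.

Later papers mostly deal with distance constraints. Rehn-Sonigo~\cite{Rehn07} solves the homogeneous problem with QoS and bandwidths when each client must use its closest replica. Benoit, Larchev\^eque and
Renaud-Goud~\cite{BLR12} give approximation algorithms for the single-server policy. They also solve a \MULTIPLE variant with distance constraints on binary trees, when no client exceeds the server capacity. Aggarwal et
al.~\cite{ACG17} give approximation algorithms on graphs of bounded treewidth. Theorem~\ref{th.main} does not cover distance constraints.

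When the nodes form a chain and the links are unlimited, our problem is capacitated lot-sizing with equal set-up costs and no other cost. Bitran and Yanasse~\cite{BY82} solve this case in time $O(n\log n)$ for $n$ periods.
Bandwidths correspond to inventory bounds. The linear program of Section~\ref{sec.lp} is a resource allocation problem with nested lower and upper bounds. Such problems have been solved by divide and conquer by Vidal, Gribel
and Jaillet~\cite{VGJ}, and with double-ended priority queues by Schoot Uiterkamp, Hurink and Gerards~\cite{SHG}. Lemma~\ref{lem.solve} combines these two kinds of ideas, one between blocks and the other inside them. Its search
by weighted medians of medians is a standard technique for selection in sorted lists; see for instance~\cite{FJ82}.

Berendsohn, Gorbachev and Kozma~\cite{BGK26} give a linear-time algorithm for heap evaluation, that is, for finding the outcome of a given sequence of heap operations. Proposition~\ref{prop.path} has the same flavour. In our
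sequences, however, items leave at both ends, the number of items removed depends on their sizes, and new keys are created during the execution. Lemmas~\ref{lem.close} and~\ref{lem.final} deal with these changing keys, and we are not
aware of an earlier form of them.

Section~\ref{sec.trees} uses three classical tools: heavy paths~\cite{ST83}, table look-up on tiny subtrees~\cite{GT85}, and constant-time ordered sets of polylogarithmic size. Fredman and Willard~\cite{FW94} introduced the last
of these to compute minimum spanning trees in linear time, and we use the version of~\cite{PT14}.

\section{Conclusion}
\label{sec.conclusion}

Without QoS constraints, \RCO with the \MULTIPLE policy can be solved in deterministic linear time on the word RAM, for any server capacities and link bandwidths. This replaces a quadratic bound for identical servers by an optimal
bound for a more general problem. The result rests on the fact that, along a path, a fractional solution leaves only one server undecided at any time.

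We have made no attempt to reduce the constants, and the $O(s\log s)$ pool algorithm is the natural one to implement. We leave open whether linear time can be reached when the data can only be added, subtracted and compared.

\end{document}
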